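# Sharp Thresholds for the G-Null Paradox with Polynomial Models in a Two-Dose Trial

Claude

*Autonomous unpublished manuscript*

## Abstract

Robins and Wasserman showed that main-effects normal and logistic regressions lead to false rejection of the hypothesis that a sequential treatment has no effect. We determine how far this persists when the two regressions are polynomials of degrees $d\to\infty$ and $k$. The setting is their two-dose trial, with bounded doses and a binary covariate correlated with both the first dose and the outcome. The test compares the range of the fitted G-functional with a critical value $n^{-1/2+o(1)}$ that dominates sampling error.

False rejection is uniform over null laws with bounded second moment and covariances bounded away from zero if $\limsup(2d+k)\log d/\log n<1/2$. It occurs at every fixed regular null law if $\limsup d\log d/\log n<1/4$ and $k\log d=O(\log n)$. Strictly beyond these thresholds, the respective conclusion fails along a subsequence. If the second and third fitted cumulants are tested as well, no enlargement of the regression functions removes the paradox.

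## 1 INTRODUCTION

Suppose that a treatment is given twice, and that a covariate measured in between responds to the first dose and shares a hidden cause with the outcome. The treatment effect is identified by the G-computation formula of Robins (1986), which is commonly estimated by fitting one regression for each variable. Robins and Wasserman (1997, Theorem 2) proved that, with main-effects normal and logistic regressions, a true null hypothesis is then rejected with probability tending to one. This is the g-null paradox. They remarked that a few interaction terms would not cure it.

McGrath, Young and Hernán (2022) revisited the argument for fixed models and found in simulations that richer models reduce the bias. Evans and Didelez (2024) discussed the obstruction for models with interactions and avoided it by reparameterizing. Li et al. (2026) studied neural network fits by simulation. We know of no earlier bound on how fast the models must grow with the sample size for the paradox to disappear. This paper gives sharp bounds for polynomial models.

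### 1.1 The Trial

We observe $n$ independent copies of $(A_0,L,A_1,Y)$. The doses $A_0,A_1$ lie in $J=[-1,1]$, the covariate $L$ is binary, and $Y$ is real. A *null law* is a distribution that is Markov with respect to the graph
$$U\to L,\qquad U\to Y,\qquad A_0\to L,\qquad A_0\to A_1,\qquad L\to A_1,$$
where $U$ is hidden. Under a null law the G-functional
$$I(a_0,a_1)=\sum_{\ell=0}^1E[Y\mid a_0,a_1,\ell]\;pr(L=\ell\mid a_0)$$
is constant. For $c>0$, let $\mathcal P(c)$ be the set of null laws with
$$|cov(Y,L)|\ge c,\qquad |cov(L,A_0)|\ge c,\qquad EY^2\le 1/c. \tag{1}$$
Robins and Wasserman assume linear faithfulness, which implies that both covariances are nonzero. We work with (1) in its place, both in the theorems and in the counterexamples.

Call a null law *regular* if it belongs to some $\mathcal P(c)$, $A_0$ has a density bounded away from zero on $J$, and $0<pr(L=1\mid A_0)<1$ almost surely.

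We write $\Pi_k$ for the real polynomials of degree at most $k$, $\|\cdot\|$ for the supremum norm on $J$, and $\operatorname{osc}f=\sup f-\inf f$.

### 1.2 The Working Models and the Test

The analyst fits by maximum likelihood the models
$$Y\mid a_0,a_1,\ell\sim N(m_\ell(a_0,a_1),\sigma^2),\qquad pr(L=1\mid a_0)=p(a_0)=\operatorname{expit}r(a_0), \tag{2}$$
with $m\in\mathcal M$ and $r\in\mathcal R$. These are finite-dimensional linear spaces of continuous functions, with $1,\ell\in\mathcal M$ and $1,a_0\in\mathcal R$. Neither model needs to be correct.

The models have *degree* $(d,k)$, where $d,k\ge1$, if every $m_\ell$ is a polynomial of degree at most $d$ in each dose and $\mathcal R\subset\Pi_k$. They are *full* if, in addition, $\mathcal R=\Pi_k$ and $\mathcal M$ contains $a_0^j$ and $\ell a_0^j$ for all $j\le d$. The models of Robins and Wasserman have degree $(1,1)$. Here the models, and hence $d$ and $k$, may depend on $n$.

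Let $\widehat I=\widehat p\,\widehat m_1+(1-\widehat p)\widehat m_0$. The largest estimated effect is $T_n=\operatorname{osc}_{J^2}\widehat I$. The test accepts if the logistic estimate exists and $T_n\le t_n$, and otherwise it rejects. We assume
$$t_n=n^{-1/2+o(1)},\qquad \sqrt n\,t_n/(d+k)^3\to\infty. \tag{3}$$
An example, when $d+k=n^{o(1)}$, is $t_n=(d+k)^3n^{-1/2}\log n$. The second condition in (3) keeps the test from rejecting on noise alone. It is needed only in parts (b) below.

Nonexistence of the estimate has vanishing probability if $A_0$ is continuous, $pr(L=1\mid A_0)$ is bounded away from 0 and 1, and $k=n^{o(1)}$. Indeed, with probability tending to one, each of $k+1$ equally probable dose intervals then contains both values of $L$, so no nonzero member of $\Pi_k$ separates the data.

### 1.3 The Thresholds

**Theorem 1** *Let the models have degree $(d,k)$ and let (3) hold. Put*
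$$\lambda=\limsup_{n}\frac{(2d+k)\log d}{\log n}.$$

*(a) If $\lambda<1/2$ and $k=o(\log n)$, then $\inf_{\mathcal P(c)}pr(\text{reject})\to1$ for every $c>0$.*

*(b) If $\lambda>1/2$, $d\to\infty$ and the models are full, then $\liminf_n\inf_{\mathcal P(c)}pr(\text{reject})=0$ for some $c>0$.*

Part (a) covers all fixed degrees, with any interactions. When $d\to\infty$, its condition on $k$ follows from $\lambda<1/2$.

The original theorem concerns one law, held fixed as $n$ grows. In that formulation the paradox lasts longer.

**Theorem 2** *Let the models be full of degree $(d,k)$, let $d\to\infty$, and let (3) hold. Put*
$$\alpha=\limsup_n\frac{d\log d}{\log n},\qquad \beta=\limsup_n\frac{k\log d}{\log n}.$$

*(a) If $\alpha<1/4$ and $\beta<\infty$, then $pr(\text{reject})\to1$ under every regular null law.*

*(b) If $\alpha>1/4$ or $\beta=\infty$, then $\liminf_n pr(\text{reject})=0$ under some regular null law.*

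Thus, when $k=d$, the uniform threshold is $d\sim\log n/(6\log\log n)$ and the fixed-law threshold is $d\sim\log n/(4\log\log n)$. We do not treat the boundary values $\lambda=1/2$ and $\alpha=1/4$. Parts (b) say that false rejection ceases to be inevitable. They do not say that the test becomes valid under every null law.

Like the proof of Robins and Wasserman, these theorems concern the mean of $Y$. The null hypothesis also constrains the rest of its distribution. Let $\kappa_1,\kappa_2,\kappa_3$ be the first three cumulants of the fitted G-computation law
$$\widehat p\,N(\widehat m_1,\widehat\sigma^2)+(1-\widehat p)\,N(\widehat m_0,\widehat\sigma^2),$$
viewed as functions of the doses. Put $T_n^*=\max_{j\le3}\operatorname{osc}_{J^2}\kappa_j$.

**Theorem 3** *For each law in $\mathcal P(c)$ there is $c'>0$ with the following property. For every sequence of models (2), polynomial or not and of any dimension, the probability that the logistic estimate exists and $T_n^*<c'$ tends to zero.*

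Sections 2 and 3 prove the two parts of Theorem 1. Sections 4 and 5 prove Theorems 2 and 3.

## 2 A LOWER BOUND FOR THE SPURIOUS EFFECT

The original paradox comes from the fact that $e^r$ is not a rational function when $r$ is a nonconstant polynomial. We need a quantitative form of this fact. For $r(x)=x$, the best rational approximation error on $J$ was determined by Braess (1984). Here $r$ is free and its degree may grow.

**Lemma 1:** There is an absolute constant $C_0\ge1$ with the following property. Let $r\in\Pi_k$, $P_0,P_1\in\Pi_d$, $p=\operatorname{expit}r$ and $G=pP_1+(1-p)P_0$. If $R\ge2$ and
$$\|G\|<(C_0R)^{-(2d+k)}\min_\ell\|P_\ell\|, \tag{4}$$
then
$$\|r^{(j)}\|\le (j-1)!\,(2d+1)(R-1)^{-j}\quad\text{for all } j\ge1. \tag{5}$$

**Proof of Lemma 1:** For a nonzero polynomial $Q(z)=b\prod(z-z_i)$ of degree at most $\nu$, set $[Q]=|b|\prod(1+|z_i|)$. We use three elementary estimates, the last two in the manner of Cartan's minimum modulus lemma.

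(i) If $|z|\le\rho$ and $\rho\ge1$, then $|Q(z)|\le\rho^\nu[Q]$.

(ii) We have $|Q|\ge e^{-17\nu}[Q]$ on $J$, outside a set of length at most $1/4$. To see this, note that $\log\{(1+|z_i|)/|x-z_i|\}$ is nonnegative on $J$. Its average is at most $1+\log3$, as one checks separately for $|z_i|\ge2$ and $|z_i|<2$. Sum over $i$ and apply Markov's inequality.

(iii) For some $\rho\in[R,2R]$, we have $|Q|\ge28^{-\nu}[Q]$ on $|z|=\rho$. To see this, average $\log\{|\rho-t|/(1+t)\}$ over $\rho\in[R,2R]$. The result is at least $-\log4$ if $t\ge4R$. It is at least $\log(R/2)-1-\log(5R)>-\log28$ if $0\le t<4R$. Sum over $t=|z_i|$.

Suppose that (4) holds, so that $P_0,P_1\ne0$, and that (5) fails for some $j$ at $x_0\in J$. Put $N=2d+k$ and $\phi=r+\log|P_1/P_0|$. The derivative of $\phi$ is the rational function
$$\psi(z)=r'(z)+\sum_i\frac{\epsilon_i}{z-z_i}=\frac{D(z)}{P_0(z)P_1(z)},\qquad \deg D\le N-1.$$
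The sum has at most $2d$ terms, with $\epsilon_i=1$ at the zeros of $P_1$ and $\epsilon_i=-1$ at those of $P_0$.

Choose $\rho$ by (iii) for $Q=P_0P_1$. The residue theorem gives
$$\frac1{2\pi i}\oint_{|z|=\rho}\frac{\psi(z)\,dz}{(z-x_0)^j}=\frac{r^{(j)}(x_0)}{(j-1)!}+(-1)^{j-1}\sum_{|z_i|>\rho}\frac{\epsilon_i}{(x_0-z_i)^j}.$$
A term with $|z_i|<\rho$ contributes nothing, because its integrand is holomorphic outside the circle and is $O(|z|^{-2})$. The right side exceeds $(\rho-1)^{-j}$ in modulus. Hence $\max_{|z|=\rho}|\psi|>1/\rho$. It follows that $D\ne0$ and, by (i) and (iii),
$$[D]\ge\rho^{-N}28^{-2d}[P_0][P_1]\ge(56R)^{-N}[P_0][P_1].$$
By (i) and three uses of (ii), there is a set $E\subset J$ of length at least $5/4$ on which
$$|P_\ell|\ge e^{-17d}\|P_\ell\|\quad(\ell=0,1),\qquad |\phi'|\ge\delta:=(56e^{17}R)^{-N}.$$

The zeros of $DP_0P_1$ cut $J$ into at most $2N$ intervals on which $\phi$ is monotone. Therefore $\int_{\{|\phi|\le\tau\}}|\phi'|\le4N\tau$ for every $\tau>0$. With $\tau=\delta/(4N)$, the set $E\cap\{|\phi|\le\tau\}$ has length at most 1. So $|\phi(x)|>\tau$ at some $x\in E$.

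At this point the moduli of $pP_1$ and $(1-p)P_0$ have ratio $e^{\phi(x)}$, and the larger is at least $\frac12e^{-17d}\min_\ell\|P_\ell\|$. Thus
$$|G(x)|\ge\tfrac12(1-e^{-\tau})e^{-17d}\min_\ell\|P_\ell\|\ge\frac{\delta e^{-17d}}{16N}\min_\ell\|P_\ell\|.$$
This contradicts (4) if $C_0$ is a large enough absolute constant. ∎

In particular, with $F=\operatorname{osc}p$,
$$\|G\|\ge\Big(\frac F{3C_0d}\Big)^{2d+k}\min_\ell\|P_\ell\|. \tag{6}$$
Otherwise $F>0$, and Lemma 1 with $R=3d/F$ would give $F\le\|r'\|/2\le(2d+1)F/(4d)<F$.

We now return to the fitted models. Write $\widehat p_1=\widehat p$ and $\widehat p_0=1-\widehat p$, and let $\bar I$ be the midpoint of the range of $\widehat I$. We measure the fitted feedback and the fitted confounding by
$$F_n=\operatorname{osc}\widehat p,\qquad H_n=\max_{\ell,a_0,a_1}\widehat p_\ell(a_0)\,|\widehat m_\ell(a_0,a_1)-\bar I|.$$

**Lemma 2:** For models of degree $(d,k)$, however they are fitted,
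$$T_n\ge\Big(\frac{F_n}{3C_0d}\Big)^{2d+k}H_n.$$

**Proof of Lemma 2:** Fix a value of $a_1$ at which $H_n$ is attained. Put $P_\ell=\widehat m_\ell(\cdot,a_1)-\bar I$ and $G=\widehat p_1P_1+\widehat p_0P_0$. Then $\|G\|\le T_n/2$. One summand of $G$ has norm at most $\min_\ell\|P_\ell\|$, so
$$H_n\le\|G\|+\min_\ell\|P_\ell\|. \tag{7}$$
Let $\theta\le1$ be the factor in (6). Then $\theta H_n\le2\|G\|\le T_n$. ∎

Maximum likelihood keeps $F_n$ and $H_n$ away from zero, whatever the dimension of the models.

**Lemma 3:** Let $V$ be the sample variance of $Y$, and let $S=\widehat{cov}(Y,L)\ne0$, with sample moments using divisor $n$. For any models (2), whenever the logistic estimate exists,
$$F_n\ge2|\widehat{cov}(L,A_0)|,\qquad H_n\ge\tfrac12|S|\exp(-4V/S^2).$$

**Proof of Lemma 3:** The logistic score equations give $\widehat{cov}(L,A_0)=\widehat{cov}(\widehat p(A_0),A_0)$. The first bound follows by the Cauchy–Schwarz inequality.

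Let $\widehat Y_i$ be the fitted outcomes. By the normal equations, their sample variance is at most $V$, and
$$S=\frac1{2n^2}\sum_{i,j}(\widehat Y_i-\widehat Y_j)(L_i-L_j).$$
For $B>0$, call subject $i$ exceptional if $\widehat p_{L_i}(A_{0i})<e^{-B}$. The fitted logistic likelihood is at least its value $2^{-n}$ at $r=0$. Hence the fraction of exceptional subjects is at most $1/B$.

Every other subject has $|\widehat Y_i-\bar I|\le e^BH_n$, so pairs of such subjects contribute at most $e^BH_n$ to $|S|$. By Cauchy–Schwarz, the remaining pairs contribute at most $\frac12(2V)^{1/2}(2/B)^{1/2}$. Take $B=4V/S^2$. ∎

**Proof of Theorem 1(a):** Apply the inequalities of Chebyshev and Markov. With probability tending to one uniformly over $\mathcal P(c)$, both sample covariances are at least $c/2$ in modulus and $V\le\log\log n$. If the logistic estimate exists, Lemma 3 then gives $F_n\ge c$ and $H_n\ge n^{-o(1)}$. The hypotheses imply $2d+k=o(\log n)$. By Lemma 2, for large $n$,
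$$T_n\ge n^{-o(1)}d^{-(2d+k)}\ge n^{-\lambda-o(1)}>t_n.\qquad∎$$

**Remark:** Lemmas 2 and 3 hold sample by sample. Theorem 1(a) therefore remains true if the models are selected from the data, subject to the degree bounds. Lemma 2 is also unaffected by affine changes of the doses. For unbounded doses, the first bound in Lemma 3 is divided by the sample standard deviation of $A_0$. So the conclusion of Theorem 1(a) holds at each fixed law satisfying (1) with $var(A_0)<\infty$, if $T_n$ is computed over a rectangle containing the observed doses.

## 3 MODELS THAT NEARLY SATISFY THE NULL

### 3.1 Attaining the Exponent $2d+k$

We start from the classical Padé approximant to $e^x$ (Baker and Graves-Morris, 1996). The polynomial
$$S_d(x)=\sum_{j=0}^d\frac{(2d-j)!\,d!}{(2d)!\,j!\,(d-j)!}(-x)^j$$
tends to $e^{-x/2}$ uniformly on $J$, and
$$e^xS_d(x)-S_d(-x)=\frac{(-1)^dx^{2d+1}}{(2d)!}\int_0^1t^d(1-t)^de^{tx}\,dt.$$
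Consequently
$$\|e^xS_d(x)-S_d(-x)\|\le e\,d^{-2d}. \tag{8}$$

To gain a further factor of about $d^{-k}$, we need a real rational function whose logarithm has a long gap in its Taylor series. The next lemma, proved in the Appendix, supplies one.

**Lemma 4:** Let $s\ge2$ be even and let $h\ge1$ be an integer. There is a set $W$ of $2s$ distinct nonzero complex numbers, closed under conjugation, with signs $\epsilon_w=\epsilon_{\bar w}\in\{\pm1\}$, of which $s$ are positive, such that
$$\sum_{w\in W}\epsilon_ww^j=0\qquad(h<j<h+2s).$$

**Lemma 5:** Let $d\to\infty$ and $k/d\to\mu\in[0,\infty]$, and fix $\eta\in(0,1/3)$. For large $d$ there are $r\in\Pi_k$ and $Q_0,Q_1\in\Pi_d$ with
$$\|e^rQ_1-Q_0\|\le d^{-(1-3\eta)(2d+k)}.$$
They can be chosen so that, uniformly on $J$, $r(x)\to x$ and $Q_1(x)$ tends to $1$ or to $e^{-x/2}$.

**Proof of Lemma 5:** If $\mu=0$, take $r(x)=x$ and use (8).

If $\mu=\infty$, take $Q_1=1$ and $Q_0=(1+x/d)^d$. Let $r$ be the Taylor polynomial of degree $k$ of $\log Q_0$. Then $\|r-\log Q_0\|\le\sum_{j>k}d^{1-j}/j\le d^{-k}$, which suffices.

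Now let $0<\mu<\infty$. Fix an even $s$ and an integer $h$ with $(1-\eta)\mu\le h/s\le\mu$, and take $W$ from Lemma 4. Constants below may depend on these choices and on $\eta$, but not on $d$. Set
$$q=\lfloor(1-\eta)d/s\rfloor,\qquad M=\lfloor\eta d\rfloor,\qquad N'=(h+2s)q.$$
For large $d$, we have $hq\le k$ and $N'\ge(1-2\eta)(2d+k)$.

Let $Z=\{\zeta:\zeta^q\in W\}$, and give $\zeta$ the sign $\epsilon_\zeta$ of $\zeta^q$. Summing over $q$th roots shows that
$$\sum_{\zeta\in Z}\epsilon_\zeta\zeta^j=0\qquad(hq<j<N'). \tag{9}$$
We shall add $M$ copies of the point $-1/2$, and then restore (9) by moving each $\zeta$ to $\zeta e^{v_\zeta}$. It suffices to solve
$$M(-1/2)^j+\sum_\zeta\epsilon_\zeta\zeta^j(e^{jv_\zeta}-1)=0\qquad(hq<j\le N'). \tag{10}$$
These are $2sq$ equations in $2sq$ unknowns. Write them as $\Gamma v=b(v)$, where
$$(\Gamma v)_j=\sum_\zeta\epsilon_\zeta\zeta^jv_\zeta,\qquad b_j(v)=-\frac1j\Big\{M(-1/2)^j+\sum_\zeta\epsilon_\zeta\zeta^j(e^{jv_\zeta}-1-jv_\zeta)\Big\}.$$

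We claim that $\Gamma^{-1}$ exists and is bounded in the maximum norm, uniformly in $q$. Write $j=(h+l)q+t$ with $0\le l<2s$ and $1\le t\le q$. Then
$$(\Gamma v)_j=\sum_{w\in W}\epsilon_ww^{h+l}y_{w,t},\qquad y_{w,t}=\sum_{\zeta^q=w}\zeta^tv_\zeta.$$
For each $t$ this is the same invertible Vandermonde system of size $2s$. Fourier inversion gives $v_\zeta=q^{-1}\sum_t\zeta^{-t}y_{\zeta^q,t}$, and the numbers $|\zeta^{-t}|$ are uniformly bounded. This proves the claim.

For $j\le N'$, we have $j=O(q)$ and $|\zeta^j|=O(1)$. On the ball $\max_\zeta|v_\zeta|\le q^{-3}$, the Lipschitz constant of $b$ is therefore $O(q\cdot q\cdot q^{-3})=O(1/q)$. Also $b(0)=O(q2^{-q})$. For large $q$, then, $\Gamma^{-1}b$ is a contraction of this ball into itself. So (10) has a unique solution there. Uniqueness implies $v_{\bar\zeta}=\overline{v_\zeta}$.

With $z=2x/M$, define
$$Q_0(x)=(1+z/2)^M\prod_{\epsilon_\zeta=1}(1-\zeta e^{v_\zeta}z),\qquad Q_1(x)=\prod_{\epsilon_\zeta=-1}(1-\zeta e^{v_\zeta}z).$$
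These are real polynomials of degree at most $M+sq\le d$. The $q$th roots of each $w$ sum to zero. Hence the logarithm of each product over $\zeta$ is $O(q^{-2}|z|+q|z|^2)=o(1)$ for $x\in J$. It follows that $Q_1\to1$ and $Q_0\to e^x$. Moreover,
$$\log\frac{Q_0}{Q_1}=-\sum_{j\ge1}\frac{z^j}j\Big\{M(-1/2)^j+\sum_\zeta\epsilon_\zeta\zeta^je^{jv_\zeta}\Big\}.$$
By (9) and (10), the terms with $hq<j<N'$ vanish. Let $r\in\Pi_k$ be the sum of the terms with $j\le hq$. For large $q$ all $|\zeta e^{v_\zeta}|$ are at most 2, so
$$\|r-\log(Q_0/Q_1)\|=O\big(q\,(4/M)^{N'}\big)\le d^{-(1-o(1))N'}.$$
Both assertions follow. ∎

### 3.2 From Approximations to Null Laws

Fix any randomization scheme in which the densities of $A_0$, and of $A_1$ given $(A_0,L)$, are bounded away from zero on $J$. Let $r,u$ be continuous on $J$, with $\|u\|<1$ and $\|e^ru\|<1$. Put
$$p_1=\operatorname{expit}r,\qquad p_0=1-p_1,\qquad u_1=u,\qquad u_0=-e^ru.$$
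Then $p_0u_0+p_1u_1=0$. Define the null law $\mathcal L(r,u)$ by taking $U=\pm1$ with equal probabilities and
$$pr(L=\ell\mid A_0,U)=p_\ell(A_0)\{1+Uu_\ell(A_0)\},\qquad Y\mid U\sim N(U,1).$$
Under this law,
$$pr(L=\ell\mid a_0)=p_\ell(a_0),\qquad E[Y\mid a_0,a_1,\ell]=u_\ell(a_0),\qquad EY^2=2,$$
and
$$cov(Y,L)=E[p_1(A_0)u(A_0)],\qquad cov(L,A_0)=cov(p_1(A_0),A_0). \tag{11}$$

Call a pair $(r,u)$ of continuous functions *$n$-good* if the uniform distances from $r$ to $\Pi_k$, from $u$ to $\Pi_d$, and from $e^ru$ to $\Pi_d$ are all less than $n^{-1/2}$. The next lemma is a standard series-estimation bound (compare Newey, 1997).

**Lemma 6:** Let the models be full and let (3) hold. Put $\delta_n=(d+k)^3n^{-1/2}$. The following statements hold along any subsequence.

(i) Suppose that $A_0$ has a fixed density bounded away from zero, and that the true logits $r_n$ are uniformly bounded and within $n^{-1/2}$ of $\Pi_k$. Then $\widehat r$ exists with probability tending to one, and $\|\widehat r-r_n\|=O_P(\delta_n)$.

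(ii) Under laws $\mathcal L(r_n,u_n)$ with $n$-good pairs and $\sup_n\|r_n\|<\infty$, we have $T_n=O_P(\delta_n)$ and $pr(\text{reject})\to0$.

**Proof of Lemma 6:** Put $\nu=d+k$, which is $n^{o(1)}$ by (3). Let $b$ be a vector of basis functions for $\mathcal R$, or in case (ii) for $\mathcal M$, orthonormal under the true law. Its dimension is $O(\nu^2)$. Expansion in Legendre polynomials, together with the lower bounds on the densities, gives $\sup|b|=O(\nu^2)$. The empirical Gram matrix therefore differs from the identity by $O_P(\nu^3n^{-1/2})=o_P(1)$ in Frobenius norm.

Evaluate the average score at a polynomial within $n^{-1/2}$ of the true logit or regression function. Its mean has norm at most $n^{-1/2}$, by Bessel's inequality, and its total variance is $O(\nu^2/n)$. So the score is $O_P(\nu n^{-1/2})$. For least squares, the coefficient error has the same order.

For the logistic fit, the linear predictor remains bounded on a coefficient ball of radius $\nu^{-2}$ about that polynomial. On this ball, the negative Hessian of the average log-likelihood is at least a constant multiple of the Gram matrix. Since $\nu n^{-1/2}=o(\nu^{-2})$, concavity gives existence of the maximizer and a coefficient error $O_P(\nu n^{-1/2})$.

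Multiplying by $\sup|b|$ gives uniform errors $O_P(\delta_n)$. This proves (i). It also proves (ii), because $p_0u_0+p_1u_1=0$ and $t_n/\delta_n\to\infty$. ∎

**Proof of Theorem 1(b):** Choose $\eta>0$ and a subsequence on which $k/d$ converges in $[0,\infty]$ and $d^{-(1-3\eta)(2d+k)}<n^{-1/2}$. Take $r$ and $Q_1$ from Lemma 5, and set $u=Q_1/4$. For large $n$, the law $\mathcal L(r,u)$ is defined and $(r,u)$ is $n$-good. Both covariances in (11) have positive limits, so these laws lie in a single $\mathcal P(c)$. Apply Lemma 6(ii). ∎

## 4 FIXED NULL LAWS

The logits of Section 3 change with $n$. When the law is fixed and $\beta<\infty$, acceptance forces the true logit to be a polynomial. The higher coefficients of $\widehat r$ are then too small to be of use.

**Proof of Theorem 2(a):** Fix a regular null law. By Lemma 3 there is $c_1>0$ such that the probability that $\widehat r$ exists and $\min(F_n,H_n)<c_1$ tends to zero. Let $\mathcal A_n$ be the event that the test accepts and $\min(F_n,H_n)\ge c_1$.

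If the assertion fails, $pr(\mathcal A_n)$ is bounded away from zero along a subsequence, to which we restrict attention. Along it $k\to\infty$. Otherwise Theorem 1(a) would apply on a further subsequence with $k$ bounded.

Take $P_0,P_1,G$ as in the proof of Lemma 2. By (7), on $\mathcal A_n$ and for large $n$,
$$H_n\le2\min_\ell\|P_\ell\|,\qquad \|G\|\le n^{-1/2+o(1)}\min_\ell\|P_\ell\|. \tag{12}$$

*Step 1: the fitted logit is close to a polynomial of fixed degree.* Choose $K\ge1$ with $(2d+k)\log d\le K\log n$ for large $n$, and put $R=d^{1/(4K)}$. Since $d\to\infty$, we have $(C_0R)^{2d+k}\le n^{1/4+o(1)}$. Thus Lemma 1 applies on $\mathcal A_n$. For a fixed integer $j>4K$, the bound (5) tends to zero. By Taylor's theorem, on $\mathcal A_n$ there is $r_n^\circ\in\Pi_{j-1}$ with $\|\widehat r-r_n^\circ\|=o(1)$.

*Step 2: the true logit is a polynomial.* Regard the samples as initial segments of one infinite sequence. With positive probability, $\mathcal A_n$ occurs infinitely often. Fix a data sequence for which this happens and for which the empirical law of $(A_0,L)$ converges weakly to the true law. Consider only those $n$ for which $\mathcal A_n$ occurs. For every fixed integer $t\ge0$, the score equations eventually include
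$$n^{-1}\sum_i\{L_i-\operatorname{expit}\widehat r(A_{0i})\}A_{0i}^t=0. \tag{13}$$

Suppose that $\|r_n^\circ\|$ is unbounded. Pass to a subsequence on which $\|r_n^\circ\|\to\infty$ and $r_n^\circ/\|r_n^\circ\|\to g\ne0$ in $\Pi_{j-1}$. Then $\operatorname{expit}\widehat r\to1\{g>0\}$ uniformly outside any neighborhood of the zeros of $g$, and these zeros have probability zero. The limit of (13) is
$$E\big[(L-1\{g(A_0)>0\})A_0^t\big]=0\quad\text{for all } t.$$
Polynomials are dense in $C(J)$, so $pr(L=1\mid A_0)=1\{g(A_0)>0\}$. This contradicts regularity.

Hence a subsequence of $r_n^\circ$ converges to some $r^\circ\in\Pi_{j-1}$. The same passage to the limit gives $pr(L=1\mid A_0)=\operatorname{expit}r^\circ(A_0)$. The polynomial $r^\circ$ is nonconstant because $cov(L,A_0)\ne0$.

*Step 3: replacing the fitted logit by the true one.* Lemma 6(i) now gives $\|\widehat r-r^\circ\|\le n^{-1/2+o(1)}$ with probability tending to one. For large $n$, this event meets $\mathcal A_n$. On the intersection, define $G^\circ$ like $G$, with $r^\circ$ in place of $\widehat r$.

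The replacement multiplies each $\widehat p_\ell$ by a factor between $e^{-\|\widehat r-r^\circ\|}$ and $e^{\|\widehat r-r^\circ\|}$. By (12),
$$\|G^\circ\|\le\|G\|+2H_n\big(e^{\|\widehat r-r^\circ\|}-1\big)\le n^{-1/2+o(1)}\min_\ell\|P_\ell\|.$$
On the other hand, (6) applies to $r^\circ$ with the fixed degree $j$ in place of $k$. It gives
$$\|G^\circ\|\ge d^{-(2+o(1))d}\min_\ell\|P_\ell\|\ge n^{-2\alpha-o(1)}\min_\ell\|P_\ell\|.$$
These bounds are incompatible because $\alpha<1/4$. ∎

**Proof of Theorem 2(b):** In each case we find an infinite set $\mathcal N$ of sample sizes and a closed set $X\subset C(J)^2$ containing the pair $(x,1/4)$, with the following property:

(∗) Every nonempty relatively open subset of $X$ contains an $n$-good pair for all large $n\in\mathcal N$.

Suppose first that $\alpha>1/4$. Choose $\mathcal N$ so that $d\log d/\log n\to\alpha$ along it, and take $X=\{x\}\times C(J)$. The functions $g(x)e^{-x/2}$, with $g$ a polynomial, are dense in $C(J)$. For a fixed $g$ of degree $t$, the pairs $(x,gS_{d-t})$ converge to $(x,ge^{-x/2})$. By (8), they are eventually $n$-good along $\mathcal N$.

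Suppose next that $\beta=\infty$. Choose $\mathcal N$ so that $k\log d/\log n\to\infty$ along it, and take $X=C(J)^2$. It suffices to approximate a pair of polynomials $(f,g)$ of degrees $j\ge1$ and $t$. Put
$$M=\lfloor(d-t)/j\rfloor,\qquad \Lambda=M\log(1+f/M).$$
Then $\Lambda\to f$ uniformly on $J$, and $e^\Lambda g\in\Pi_d$.

For some $c_2>0$ and all large $M$, we have $|f|\le M/2$ on the disc of radius $\rho=c_2M^{1/j}$. There $\Lambda$ is holomorphic and $|\Lambda|\le M$. By Cauchy's estimates, its Taylor polynomial $r$ of degree $k$ satisfies $\|r-\Lambda\|\le M\rho^{-k}$. This is $o(n^{-1/2})$ along $\mathcal N$, because $M\le n$ and $k\log\rho/\log n\to\infty$. So $(r,g)$ is eventually $n$-good and converges to $(f,g)$.

This proves (∗) in both cases. Being $n$-good is an open condition. By (∗) and Baire's theorem, the pairs that are $n$-good for infinitely many $n$ are dense in $X$. Choose such a pair close enough to $(x,1/4)$ that $\mathcal L(r,u)$ is defined and both covariances in (11) are positive. This law is regular, and Lemma 6(ii) applies along the sample sizes at which the pair is good. ∎

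## 5 TESTS BASED ON THREE CUMULANTS

Larger regressions can make the mean of a normal mixture nearly constant while its weights vary. They cannot do the same for its shape. The proof below is a stability version, for two components, of the identifiability of normal mixtures (Teicher, 1963).

**Proof of Theorem 3:** By Lemma 3, it suffices to show that $F_n,H_n\ge c_1>0$ implies $T_n^*\ge c'$ for some $c'>0$ depending only on $c_1$. Suppose not. Then there is a sequence of fits with $F_n,H_n\ge c_1$ and $T_n^*\to0$.

Drop the hats, and put $\Delta=m_1-m_0$ and $v=p(1-p)\Delta^2$. Then
$$\kappa_2=\sigma^2+v,\qquad \kappa_3=p(1-p)(1-2p)\Delta^3.$$
Since $p_\ell|m_\ell-\kappa_1|=p(1-p)|\Delta|\le\sqrt v/2$, we have $2H_n\le T_n^*+\sup\sqrt v$. Thus $\sup v\ge c_1^2$ eventually. Also $\operatorname{osc}v\to0$. Hence $v$ is bounded away from zero and $\sup v/\inf v\to1$.

In particular, the continuous function $\Delta$ has constant sign on $J^2$. With $y=\sinh(r/2)$, it follows that $\kappa_3=\pm2v^{3/2}y$, where the sign does not depend on the doses. From $\operatorname{osc}\kappa_3\to0$ we obtain
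$$y(a_0)=(1+o(1))\,y(0)+o(1)\quad\text{uniformly on }J.$$
Pass to a subsequence on which $y(0)$ converges in $[-\infty,\infty]$. Then $p=\frac12\{1+y/\sqrt{1+y^2}\}$ converges uniformly to a constant. This contradicts $F_n\ge c_1$. ∎

## Appendix: Proof of Lemma 4

We construct a meromorphic differential on the sphere with a single zero, a pole of order $h+1$, and $2s$ simple poles with residues $\pm1$. Gluing flat pieces is a known way to prescribe such data; see Gendron and Tahar (2021). We give the construction because we also need symmetry under conjugation.

On the sphere with coordinate $t$, put $y=t^h$. Cut along the two segments
$$\arg t=\pm\pi/(2h),\qquad 0\le|t|^h\le\pi s.$$
On these segments $y$ is purely imaginary. The cut sphere is a closed disc whose boundary consists of four banks, each of length $\pi s$ in the metric $|dy|$. Divide the banks into $2s$ edges of length $2\pi$.

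Along $s$ of these edges the disc lies on the side $\operatorname{Re}y>0$. To each of them attach a copy of the half-cylinder $\{\operatorname{Re}y\le0\}/2\pi i\mathbb Z$, matching values of $y$ modulo $2\pi i$. To each of the other $s$ edges attach a copy of $\{\operatorname{Re}y\ge0\}/2\pi i\mathbb Z$. Complete each cylinder by one point at infinity, with local coordinate $e^y$ or $e^{-y}$ respectively.

Each attachment identifies the two ends of an edge, so all the endpoints become one vertex. Around this vertex, the corners of the disc alternate with those of the cylinders in a single cycle. The result is a closed oriented surface with one vertex, $2s$ edges and $2s+1$ faces. It is therefore a sphere.

The total angle at the vertex is
$$2\pi h+4\pi+(2s-4)\pi+2s\pi=2\pi(h+2s).$$
The four terms come from $t=0$, the two tips of the cuts, the other subdivision points, and the cylinders. The flat charts thus define a complex structure in which $\omega=dy$ is meromorphic. Its only zero is the vertex, of order $h+2s-1$. It has a pole of order $h+1$ at $t=\infty$. At the ends of the cylinders it has simple poles, $s$ with residue $1$ and $s$ with residue $-1$.

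The map $t\mapsto\bar t$ extends over the cylinders by $y\mapsto\bar y$. This gives an antiholomorphic involution that fixes the vertex and the point $t=\infty$, and carries $\omega$ to $\bar\omega$. By uniformization, choose a global coordinate $z$ that places these two points at $0$ and $\infty$. The involution is then $z\mapsto e^{i\theta}\bar z$, and after a rotation it is $z\mapsto\bar z$.

The simple poles $z_1,\dots,z_{2s}$ are distinct and nonzero. Together with their residues $\epsilon_i$, they are invariant under conjugation. For a constant $b$ and a polynomial $g$ of degree $h-1$,
$$\frac\omega{dz}=\frac{b\,z^{h+2s-1}}{\prod_i(z-z_i)}=g(z)+\sum_i\frac{\epsilon_i}{z-z_i}.$$
For $h<j<h+2s$, comparing coefficients of $z^{j-1}$ at the origin gives $\sum_i\epsilon_iz_i^{-j}=0$. Take $W=\{1/z_i\}$. ∎
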